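\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\H{\mathbb H}\def\L{\mathbb L}\def\C{\mathscr C}
\def\d{\mathrm d}\def\e{\mathrm e}\def\eps{\varepsilon}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\Ent}{Ent}\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{\bf Transportation Cost Inequalities in Time and the Regularity of
Neutral Functional Stochastic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transportation cost inequality between two different times is proved for
neutral functional SDEs with an $L^2$-Lipschitz neutral term, an $H^1$
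initial segment, non-degenerate additive noise and a drift of linear growth.
Under every change of measure with finite entropy, the law of the segment is
$3/4$-H\"older in time for the Wasserstein distance induced by the $L^2$
norm. Consequently the neutral term has modulus of continuity
$h^{3/4}\log^{1/4}(1/h)$. The solution is a semimartingale if the neutral
term is $C^{1,\alpha}$ on $L^2$ with $\alpha>1/3$, and need not be one if
$\alpha=1/3$. For possibly degenerate multiplicative noise and measurable
drift, respectively Lipschitz and bounded on bounded sets, $L^2$-Lipschitz
functionals of the segment are H\"older of every order below $3/5$. Each
exponent is optimal in its class.
\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a metric space $(E,\rho)$ and $p\ge1$,
let
$$W_{p,\rho}(\mu,\nu)=\inf_\pi\Big(\int\rho^p\,\d\pi\Big)^{1/p},$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Talagrand \cite{T}
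bounded $W_{2,\rho}(\mu,F\mu)^2$ by $2\mu(F\log F)$ when $\mu$ is the
standard Gaussian measure. Such inequalities are now known on the path spaces
of many processes, see e.g. \cite{DGW,BT,BMT}. Bao, Wang and Yuan \cite{BWY}
established them for the neutral equation
\begin{equation}\label{eq}
\d\{X(t)-G(X_t)\}=b(X_t)\,\d t+\sigma(X_t)\,\d W(t),\qquad X_0=\xi.
\end{equation}
Here $W$ is an $m$-dimensional Brownian motion, and the segment
$X_t=X(t+\cdot)$ belongs to $\C=C([-\tau,0];\R^d)$. For the distance
$$\rho_2(\eta,\eta')^2=\frac1\tau\int_{-\tau}^0|\eta(\theta)-\eta'(\theta)|^2\d\theta,$$
they require $G$ to be a $\rho_2$-contraction (their condition (B1)).

Equation \eqref{eq} only says that the difference $X(t)-G(X_t)$ is a
semimartingale. We ask the following question.
\begin{quote}
\emph{When $G$ is $\rho_2$-Lipschitz, how regular is $t\mapsto G(X_t)$, and
is the solution itself a semimartingale?}
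\end{quote}
For Brownian segments $\E\rho_2(W_t,W_s)^2=|t-s|$ when $s,t\ge\tau$. A direct
use of the Lipschitz condition therefore gives only Brownian regularity, and
does not even show that $G(X_t)$ has zero quadratic variation.

Two earlier results are close to this question. If $G$ is linear, $b=0$,
$\sigma=1$ and $\xi=0$, the solution is a Volterra transform of $W$ of the
kind studied by Hitsuda \cite{Hi}. It is a semimartingale, with law
equivalent to Wiener measure. For nonlinear functionals, Di Girolami and
Russo \cite[Theorem 5.8]{DR} show that $f(X_t)$ is a Dirichlet process (a
local martingale plus a process of zero quadratic variation) if $X$ is a real
Dirichlet process and $f$ is $C^1$ with a continuous
$(\R\delta_0\oplus L^2)$-valued derivative. That theorem gives no rate and
does not cover Lipschitz $f$.

Our answer rests on a transportation cost inequality which compares a
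perturbed law \emph{with itself at another time}. Let $G$ be
$\rho_2$-Lipschitz, $\xi\in H^1$, $\sigma$ constant and invertible, and $b$
of linear growth. If the law of the solution is perturbed by a density of
entropy $H$, then on bounded time intervals the perturbed laws $\mu_t$ of
$X_t$ satisfy
\begin{equation}\label{psi}
W_{2,\rho_2}(\mu_s,\mu_t)\le C\psi(|t-s|,H),\qquad
\psi(h,H):=h^{3/4}(1+H)^{1/4}+h(1+H)^{1/2}.
\end{equation}
In comparison, the coupling $(X_s,X_t)$ gives $|t-s|^{1/2}$, while
Talagrand's inequality applied at each time gives a bound that does not
vanish as $t\to s$. Under the same assumptions we show the following.
\begin{itemize}
\item $G(X_t)$ has modulus of continuity $h^{3/4}\log^{1/4}(1/h)$. Neither
this modulus nor the order of \eqref{psi} can be improved.
\item $X$ is a semimartingale if $G$ is $C^{1,\alpha}$ on $L^2$ with
$\alpha>1/3$. For $\alpha=1/3$ this can fail, and the law of $X$ can be
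singular to Wiener measure, even when $d=1$, $b=0$, $\sigma=1$ and the
Lipschitz constant of $G$ is arbitrarily small.
\end{itemize}

Several known tools are used. We combine Gaussian interpolation, whose use
for concentration can be found in \cite{BGH}, with the Hamilton--Jacobi
method of \cite{BGL}. The passage from transportation to tail bounds is
Marton's argument \cite{Ma}. Functions on Hilbert space are smoothed by
Wells' extension theorem \cite{We,ALM}. The examples are built on the random
ball partitions of \cite{CCGGP}.

Section 2 proves \eqref{psi}, Section 3 treats the semimartingale property,
and Section 4 contains the examples. Section 5 considers multiplicative and
degenerate noise with measurable drift, where the critical exponent becomes
$3/5$.

\section{The $L^2$ distance between two times}

Throughout, $X$ is a continuous adapted solution of \eqref{eq} on
$[0,\infty)$; uniqueness is not needed. Fix $T>0$. Let $\H$ be
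$L^2([-\tau,0];\R^d)$ with the distance $\rho_2$, and let
$\L=L^2([0,T];\R^d)$ with its usual norm $\|\cdot\|$. For a path $w$ put
$w^h=w(h+\cdot)|_{[0,T]}\in\L$. We write $N(t)=X(t)-G(X_t)$. A map between
Hilbert spaces is called $C^{1,\alpha}$ if its Fr\'echet derivative is
bounded and globally $\alpha$-H\"older. Constants $C$ may depend on
$T,\tau,\xi$, the dimensions and the coefficients. We use the following
conditions.

\begin{enumerate}
\item[{\bf(H1)}] $|G(\eta)-G(\eta')|\le k\rho_2(\eta,\eta')$ for some
$k\in(0,\infty)$, so that $G$ extends to $\H$. The initial segment $\xi$ is
deterministic and belongs to $H^1([-\tau,0];\R^d)$.
\item[{\bf(H2)}] $\sigma$ is a constant invertible $d\times d$ matrix, and
$b$ is measurable with $|b(\eta)|\le C(1+\|\eta\|_\infty)$.
\end{enumerate}

Let $\Pi^T$ be the law of $X_{[0,T]}=(X_t)_{t\in[0,T]}$. For a probability
density $F$ with respect to $\Pi^T$, let $\mu_t^F$ be the marginal of
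$F\Pi^T$ at time $t$.

\begin{thm}\label{T2}
Assume {\bf(H1)} and {\bf(H2)}. There is a constant $C$ with the following
properties.
\begin{enumerate}
\item[$(1)$] For all probability densities $F$ of finite entropy and all
$s,t\in[0,T]$,
$$W_{2,\rho_2}(\mu_s^F,\mu_t^F)\le C\psi\big(|t-s|,\Pi^T(F\log F)\big).$$
\item[$(2)$] For every Lipschitz $f:\H\to\R$, and in particular for each
component of $G$, almost surely
$$\limsup_{h\downarrow0}\ \sup_{s,t\in[0,T],\,|t-s|\le h}
\frac{|f(X_t)-f(X_s)|}{h^{3/4}\log^{1/4}(1/h)}\le C\Lip(f).$$
\end{enumerate}
\end{thm}

Write $W_2^\Q(U,U')$ for the quadratic Wasserstein distance between the laws
of $U$ and $U'$ under $\Q$. We shall use the entropy inequality
\begin{equation}\label{ent}
\E_\Q Z\le\Ent(\Q|\P)+\log\E\,\e^Z.
\end{equation}
If, under $\P$, $U$ is centered Gaussian with a covariance of rank at most
$r$ and norm at most $v$, the choice $Z=|U|^2/4v$ gives
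\begin{equation}\label{gau}
\E_\Q|U|^2\le4v\{\Ent(\Q|\P)+r\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
We deduce the result from Lemmas \ref{Lpath} and \ref{Lshift} below.

(1) Let $\beta(t)=\sigma^{-1}b(X_t)$ and $B=W+\int_0^\cdot\beta\,\d t$, so
that $N=N(0)+\sigma B$. Since
$|G(X_t)|^2\le C+C\int_0^t|X(r)|^2\d r$, Gronwall's inequality gives
$$\sup_{[0,2T]}(|X|+|\beta|)\le C\big(1+\sup_{[0,2T]}|W|\big).$$
Put $\Lambda=\int_0^{2T}\<\beta,\d W\>+\frac12\int_0^{2T}|\beta|^2\d t$.
Novikov's condition holds on short time intervals. Hence
$\P_0=\e^{-\Lambda}\P$ is a probability measure under which $B$ is a Brownian
motion on $[0,2T]$. For small $\delta>0$, the Cauchy--Schwarz inequality
gives
$$\E\,\e^{\delta\Lambda}\le
\Big(\E\exp\Big[(2\delta^2+\delta)\int_0^{2T}|\beta|^2\d t\Big]\Big)^{1/2}<\infty.$$
Let $\Q=F(X_{[0,T]})\P$ and $H=\Pi^T(F\log F)$. By \eqref{ent} with
$Z=\delta\Lambda$,
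$$\Ent(\Q|\P_0)=H+\E_\Q\Lambda\le C(1+H).$$
Lemma \ref{Lpath} yields
$$W_2^\Q(X_s,X_{s+h})\le CW_2^\Q(B^0,B^h)
+C\Big(h^2+\int_0^h\E_\Q|B(r)|^2\d r\Big)^{1/2}.$$
Apply Lemma \ref{Lshift} and \eqref{gau} with $\P_0$ as reference measure.
The first term is at most $C\psi(h,H)$ and the second at most
$Ch(1+H)^{1/2}$.

(2) Let $\Lip(f)=1$ and let $C$ be the constant in (1). Then
\begin{equation}\label{tail}
\P\big(|f(X_{s+h})-f(X_s)|>C\psi(h,u)\big)\le2\e^{-u},\qquad u\ge0.
\end{equation}
Indeed, suppose that $\{f(X_{s+h})-f(X_s)>C\psi(h,u)\}$ had probability at
least $\e^{-u}$. Its normalized indicator $F$ would have entropy at most $u$
and satisfy $\mu^F_{s+h}(f)-\mu_s^F(f)>C\psi(h,u)$, contradicting (1). The
same applies to $-f$.

Take $h=T2^{-j}$ and $u=j$. Since $\sum_j2^j\e^{-j}<\infty$, almost surely
all dyadic increments of level $j$ are at most $C2^{-3j/4}j^{1/4}$ for large
$j$. Dyadic chaining finishes the proof.
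\end{proof}

The first lemma transfers a time shift of the solution to a shift of $N$.

\begin{lem}\label{Lpath}
Assume {\bf(H1)}. There are deterministic maps $\Phi_s:\L\to\H$, Lipschitz
uniformly in $s\in[0,T]$, such that $X_s=\Phi_s(N^0)$ and
$$\rho_2\big(X_{s+h},\Phi_s(N^h)\big)^2\le
C\Big(h^2+\int_0^h|N(r)-N(0)|^2\d r\Big),\qquad s,h\in[0,T].$$
If $G$ is $C^{1,\alpha}$ on $\H$, then $\Phi_s$ is $C^{1,\alpha}$, uniformly
in $s$.
\end{lem}

\begin{proof}
For $\eta\in\H$ and $x\in\L$, let $\eta\sqcup x$ be their concatenation on
$[-\tau,T]$, and put $\mathcal G_\eta(x)(t)=G((\eta\sqcup x)_t)$. Then
$$|\mathcal G_\eta(x)(t)-\mathcal G_{\eta'}(x')(t)|^2\le
k^2\rho_2(\eta,\eta')^2+\frac{k^2}\tau\int_0^t|x-x'|^2\d r.$$
Thus $\mathcal G_\eta$ is a $\frac12$-contraction for the equivalent norm
$(\int_0^T\e^{-4k^2t/\tau}|x|^2\d t)^{1/2}$. The equation
$x=w+\mathcal G_\eta(x)$ therefore has a unique solution, which is Lipschitz
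in $(\eta,w)$. Put $\Psi_s(\eta,w)=(\eta\sqcup x)_s$ and
$\Phi_s=\Psi_s(\xi,\cdot)$. By uniqueness $X_{s+h}=\Psi_s(X_h,N^h)$, so
$$\rho_2\big(X_{s+h},\Phi_s(N^h)\big)\le C\rho_2(X_h,\xi).$$
Extend $\xi$ to positive times by the constant $\xi(0)$. Since $\xi\in H^1$,
we have $\rho_2(\xi_h,\xi)\le Ch$. For $r\ge0$ we also have
$X(r)-\xi(0)=N(r)-N(0)+G(X_r)-G(\xi)$. Hence
$$\rho_2(X_h,\xi)^2\le Ch^2+C\int_0^h|N(r)-N(0)|^2\d r
+C\int_0^h\rho_2(X_r,\xi)^2\d r,$$
and Gronwall's inequality gives the estimate.

If $G$ is $C^{1,\alpha}$, so is $\mathcal G_\xi$. The derivative of
$w\mapsto x$ is then $(I-D\mathcal G_\xi(x))^{-1}$, which is bounded and
$\alpha$-H\"older.
\end{proof}

For centered random vectors in a Hilbert space, define $\Cov(U,U')$ by
$\<x,\Cov(U,U')y\>=\E\<U,x\>\<U',y\>$. In the next lemma the coupling
$(Y,Y')$ itself would give the trace of $\Cov(Y,Y-Y')$. The gain comes from
replacing this trace by an operator norm.

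\begin{lem}\label{Lpair}
Let $Y,Y'$ be centered, jointly Gaussian and identically distributed in a
separable Hilbert space. If $\eps>0$ and $\|\Cov(Y,Y'-Y)\|\le\eps^2$, then
$$W_2^\Q(Y,Y')^2\le4\eps^2\Ent(\Q|\P),\qquad\Q\ll\P.$$
\end{lem}

\begin{proof}
By projection and lower semicontinuity of $W_2$, we may work in $\R^n$. Let
$K=\Cov(Y,Y'-Y)$. Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of
the $\R^{2n}$-valued vectors $(Y,Y)$ and $(Y,Y')$. For $\delta>0$ and
$u\in[0,1]$, let $p_u(y,y')$ be the centered Gaussian density with covariance
$(1-u)\Sigma_0+u\Sigma_1+\delta I$. The diagonal blocks do not depend on $u$,
so
$$\partial_up_u=\sum_{i,j}K_{ij}\,\partial_{y_i}\partial_{y_j'}p_u.$$
For bounded Lipschitz $f$, let $Q_rf(x)=\inf_y\{f(y)+|x-y|^2/2r\}$ and
$Q_0f=f$. This function is bounded and Lipschitz in $(r,x)$, and
$\partial_rQ_rf=-\frac12|\nabla Q_rf|^2$ a.e. Put $c=2\eps^2$ and
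$$f_u=Q_{(1-u)/2}f,\qquad g_u=Q_{(1+u)/2}f,\qquad
\Theta_u(y,y')=\e^{\{g_u(y')-f_u(y)\}/c}.$$
Integrating by parts once in $y$ and once in $y'$, we find for a.e. $u$ that
$$\frac{\d}{\d u}\int\Theta_up_u=-\int\Big\{
\frac{|\nabla f_u(y)|^2+|\nabla g_u(y')|^2}{4c}
+\frac{\<\nabla f_u(y),K\nabla g_u(y')\>}{c^2}\Big\}\Theta_up_u\le0,$$
because $\|K\|\le c/2$. Since $f_0=g_0$, letting $\delta\downarrow0$ gives
$\E\,\e^{\{Q_1f(Y')-f(Y)\}/c}\le1$. By \eqref{ent},
$$\E_\Q\{Q_1f(Y')-f(Y)\}\le c\Ent(\Q|\P).$$
By Kantorovich duality, the supremum of the left side over $f$ is
$\frac12W_2^\Q(Y,Y')^2$.
\end{proof}

We next collect some facts about $Vw(r)=\int_0^rw$ on $L^2([0,1];\R^d)$. For
the orthonormal Legendre polynomials $e_j$ on $[0,1]$,
$$Ve_j=a_je_{j+1}-a_{j-1}e_{j-1}\quad(j\ge1),\qquad
a_j=\frac1{2\sqrt{(2j+1)(2j+3)}}.$$
For $n\ge1$, let $P_n$ be the projection onto polynomials of degree less than
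$n$, and let $P_n^\perp=I-P_n$. Then
\begin{equation}\label{leg}
\|VP_n^\perp\|\le\frac1n,\qquad
\operatorname{rank}(P_nVP_n^\perp)\le d,\qquad V+V^*=P_1.
\end{equation}

\begin{lem}\label{Lshift}
Let $B$ be a $d$-dimensional Brownian motion on $[0,2T]$ under $\P$. Then
$$W_2^\Q(B^0,B^h)\le C\psi\big(h,\Ent(\Q|\P)\big),\qquad0<h\le T,\ \Q\ll\P.$$
\end{lem}

\begin{proof}
By scaling, let $T=1$. Put $H=\Ent(\Q|\P)$, which we may assume finite, and
$D=B^h-B^0$. The operators $K=\Cov(B^0,D)$ and $S=\Cov(D,D)$ have kernels
$(r-s)^+\wedge h$ and $(h-|r-s|)^+$. Hence
$$\|K-hV\|\le h^2,\qquad\|S\|\le h^2,\qquad K+K^*+S=hP_1.$$
Fix $n\ge1$ and write $P=P_n$. By \eqref{gau},
\begin{equation}\label{low}
\E_\Q\|PD\|^2\le4h^2(H+nd).
\end{equation}

It remains to compare $B^0$ with $B^0+P^\perp D$. Since $P^\perp P_1=0$,
their covariances differ by
$$\Delta=KP^\perp+P^\perp K^*+P^\perp SP^\perp=PKP^\perp+P^\perp K^*P.$$
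By \eqref{leg}, and since $P$ has rank $nd$,
$$\|KP^\perp\|\le h/n+h^2,\qquad\tr|\Delta|\le2d(h/n+nh^2).$$
Enlarge the space by two independent centered Gaussian vectors $Z_\pm$ whose
covariances are the positive and negative parts $\Delta^\pm$ of $\Delta$.
Extend both $\P$ and $\Q$ as product measures, which leaves $H$ unchanged.
Under $\P$, the vectors
$$Y=B^0+Z_+,\qquad Y'=B^0+P^\perp D+Z_-$$
have the same law, and $\Cov(Y,Y'-Y)=KP^\perp-\Delta^+$ has norm at most
$3(h/n+h^2)$. Moreover $\E_\Q(\|Z_+\|^2+\|Z_-\|^2)=\tr|\Delta|$. Lemma
\ref{Lpair}, \eqref{low} and the triangle inequality give
$$W_2^\Q(B^0,B^h)^2\le C\Big\{nh^2+\frac{h(1+H)}n+h^2H\Big\}.$$
Take $n=\lceil\sqrt{(1+H)/h}\,\rceil$.
\end{proof}

\paragraph{Remark 2.1.} The theorem fails for the uniform distance, as
$f(\eta)=\eta(0)$ shows. Likewise, for $G(\eta)=\kappa\eta(-\tau)$, $b=0$,
$\sigma=1$ and $\xi=0$, one has $G(X_t)=\kappa W(t-\tau)$ on $[\tau,2\tau]$.
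Thus the two contraction conditions (A1) and (B1) of \cite{BWY} allow
neutral terms of different regularity.

\section{The semimartingale property}

\begin{thm}\label{T3}
Assume {\bf(H1)} and {\bf(H2)}, and let $G$ be $C^{1,\alpha}$ on $\H$ for
some $\alpha\in(1/3,1]$. Then $t\mapsto G(X_t)$ belongs to
$H^1([0,T];\R^d)$ almost surely. Consequently $X$ is a semimartingale, and
its law on $[0,T]$ is absolutely continuous with respect to that of
$\xi(0)+\sigma W$.
\end{thm}

\begin{proof}
Let $\P_0\sim\P$ and $B$ be as in the proof of Theorem \ref{T2}. By Lemma
\ref{Lpath}, the components of $w\mapsto G(\Phi_s(N(0)+\sigma w))$ are
$C^{1,\alpha}$, uniformly in $s$. That lemma and Lemma \ref{Lalpha} below
give
$$\E_{\P_0}|G(X_{s+h})-G(X_s)|^2\le Ch^2.$$
So the Dirichlet energies of the dyadic piecewise linear interpolations of
$G(X_\cdot)$ have bounded expectations. They increase with the level, hence
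are almost surely bounded, and $G(X_\cdot)\in H^1$.

It follows that $X=\xi(0)+\sigma(W+\int_0^\cdot v\,\d t)$, where $v$ is
progressively measurable and $\int_0^T|v|^2\d t<\infty$ a.s. Switch off $v$
when $\int_0^\cdot|v|^2\d t$ reaches $j$. By Girsanov's theorem, the law of
the resulting process is absolutely continuous with respect to that of
$\xi(0)+\sigma W$. This process equals $X$ with probability tending to one as
$j\to\infty$, which proves the last assertion.
\end{proof}

In the next two lemmas $B$ is a Brownian motion.

\begin{lem}\label{L11}
Let $L,\lambda>0$, and let $f:\L\to\R$ satisfy $\|\nabla f\|\le L$ and
$\Lip(\nabla f)\le\lambda$. Then
$$\big(\E|f(B^t)-f(B^s)|^2\big)^{1/2}\le
C|t-s|\big(L+L^{2/3}\lambda^{1/3}\big),\qquad s,t\in[0,T],$$
where $C$ depends only on $T$ and $d$.
\end{lem}

\begin{proof}
Let $T=1$, $n=\lceil(\lambda/L)^{2/3}\rceil$ and $n_j=2^jn$. Projection and
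finite-dimensional mollification preserve both bounds on $f$. By Fatou's
lemma, we may therefore assume that $f$ is smooth and $f=f\circ P_{n_J-1}$
for some $J$.

Integration by parts shows that $t\mapsto\int_0^1B(t+r)e_l(r)\d r$ is $C^1$,
with derivative $\eta_l=\int_0^1e_l(r)\,\d_rB(t+r)$. Fix $t$ and put
$\eta=\sum_{l<n_J}\eta_le_l$. This is a standard Gaussian vector in the range
of $P_{n_J}$, independent of $B(t)$. Since $V^*$ raises degrees by one, $B^t$
and $y=B(t)+V\eta$ have the same image under $P_{n_J-1}$. Thus
$$Z:=\frac{\d}{\d t}f(B^t)=\<\nabla f(y),\eta\>,$$
and it suffices to bound $\E Z^2$.

Let $\pi_j=P_{n_{j+1}}-P_{n_j}$ and $v_j=\pi_j\nabla f(y)$. Write
$Z=Z_*+\sum_{j<J}Z_j$, where $Z_*=\<\nabla f(y),P_n\eta\>$ and
$Z_j=\<v_j,\eta\>$. Clearly $\E Z_*^2\le L^2nd$. With $A=\nabla^2f(y)$,
Gaussian integration by parts in $\eta$ gives, for $i\le j$,
\begin{equation}\label{ibp}
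\E Z_iZ_j=\E\big[Z_i\tr(AV\pi_j)\big]+\E\<AVv_j,\pi_i\eta\>
+\delta_{ij}\E\|v_j\|^2.
\end{equation}
By \eqref{leg}, $\pi_jV\pi_j$ is antisymmetric, so it does not contribute to
the trace. The remaining part $(I-\pi_j)V\pi_j$ has norm at most $1/n_j$, and
rank at most $2d$ because $V$ is tridiagonal. Hence
$|\tr(AV\pi_j)|\le2d\lambda/n_j$. Also
$$\|Vv_j\|\le L/n_j,\qquad|Z_i|\le L\|\pi_i\eta\|,\qquad
\E\|\pi_i\eta\|\le\sqrt{dn_i}.$$
The first two terms in \eqref{ibp} are therefore bounded by
$CL\lambda\sqrt{n_i}/n_j$. Summing over $i\le j$ and using
$\sum_j\|v_j\|^2\le L^2$, we obtain
$$\E Z^2\le C\big(L^2n+L\lambda n^{-1/2}\big)
\le C\big(L^2+L^{4/3}\lambda^{2/3}\big).\qedhere$$
\end{proof}

We use Wells' theorem \cite{We} in the following form. Let $E$ be a subset of
$\L$, and let $f:E\to\R$ and $v:E\to\L$ satisfy
\begin{equation}\label{wells}
|f(y)-f(x)-\<v(x),y-x\>|\le M\|x-y\|^2,\qquad\|v(x)-v(y)\|\le M\|x-y\|
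\end{equation}
on $E$. Then $f$ has a differentiable extension to $\L$ whose gradient equals
$v$ on $E$ and is $5M$-Lipschitz. Indeed, \eqref{wells} implies condition
$(W^{1,1})$ of \cite[Theorem 3.4]{ALM} with constant $5M$.

\begin{lem}\label{Lalpha}
If $f:\L\to\R$ is $C^{1,\alpha}$ with $\alpha\in(1/3,1]$, then
$\E|f(B^h)-f(B^0)|^2\le Ch^2$ for $h\in[0,T]$. The constant depends on $f$
only through $\alpha$ and the bound and H\"older constant of $\nabla f$.
\end{lem}

\begin{proof}
For $r\in(0,1]$, restrict $(f,\nabla f)$ to a maximal $r$-separated subset of
$\L$. There \eqref{wells} holds with $M=Cr^{\alpha-1}$. Every point lies
within distance $r$ of this subset, so the extension $f_r$ satisfies
$$\Lip(\nabla f_r)\le Cr^{\alpha-1},\qquad
\sup\|\nabla f_r-\nabla f\|\le Cr^\alpha.$$
In particular, the increments of $f_r$ converge to those of $f$ as $r\to0$.
Apply Lemma \ref{L11} to $f_1$, and to $f_{r/2}-f_r$ for $r=2^{-j}$, $j\ge0$.
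For the latter function $L+L^{2/3}\lambda^{1/3}\le Cr^{\alpha-1/3}$, which is
summable in $j$.
\end{proof}

\section{Sharpness of Theorems \ref{T2} and \ref{T3}}

In this section $d=1$ and $\tau=3$, and we consider
\begin{equation}\label{model}
\d\{X(t)-G(X_t)\}=\d W(t),\qquad X_0=0.
\end{equation}
For $k<1$ it satisfies conditions (B1), (B2) and (A3) of \cite{BWY}.

\begin{thm}\label{T4}
Let $k>0$ be arbitrary and consider \eqref{model} on $[0,4]$.
\begin{enumerate}
\item[$(1)$] Let $G=0$. There is $c>0$ such that, for all $h\in(0,1]$ and
$H\ge204$, some density $F$ of entropy at most $H$ satisfies
$W_{1,\rho_2}(\mu_3^F,\mu_{3+h}^F)\ge c\psi(h,H)$.
\item[$(2)$] Let $\omega>0$ satisfy $\omega(h)=o(h^{3/4}\log^{1/4}(1/h))$ as
$h\downarrow0$. There is a $k$-Lipschitz $G$ on $\H$ such that
$$\sup_{3\le s<t\le4}\frac{|G(X_t)-G(X_s)|}{\omega(t-s)}=\infty\quad\text{a.s.}$$
\item[$(3)$] There is a $k$-Lipschitz $G$ of class $C^{1,1/3}$ on $\H$ such
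that $G(X_\cdot)$ has almost surely infinite variation on $[3,4]$. The
solution is not a semimartingale, and its law on $[0,4]$ is singular to
Wiener measure.
\end{enumerate}
\end{thm}

Here we take $\L=L^2([0,1])$ and $W^t=W(t+\cdot)|_{[0,1]}$. For Lipschitz
$g:\L\to\R$ and $\kappa>0$, put
$$G(\eta)=\kappa\big\{g\big(\eta(\cdot-3)|_{[0,1]}\big)-g(0)\big\}.$$
This $G$ is $k$-Lipschitz when $\kappa$ is small. The solution is adapted to
$W$ and equals $W$ on $[0,2]$, and
$$G(X_{3+t})=\kappa\{g(W^t)-g(0)\},\qquad t\in[0,1].$$
It is therefore enough to construct $g$. The first lemma produces
oscillations at one scale, and the second allows us to add the scales.

\begin{lem}\label{Losc}
There are absolute constants $c_1\in(0,1)$ and $c_2,C>0$ with the following
property. For $n\in\mathbb N$ and $1\le u\le n/64$, put
$$h=c_1un^{-2},\qquad\eps=un^{-3/2}=u^{1/4}(h/c_1)^{3/4}.$$
There is a random function $g:\L\to\R$, independent of $W$, such that
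$\Lip(g)\le1$, $|g|\le\eps$, and $t\mapsto g(W^t)$ is Lipschitz on $[0,1]$.
Moreover, the events
$$S_t=\{|g(W^{t+h})-g(W^t)|\ge c_2\eps\},\qquad t\in[0,1-h],$$
satisfy the following.
\begin{enumerate}
\item[$(a)$] $\P(S_t|W)\ge\frac12\e^{-48u}$ on an event $E_t\in\sigma(W)$
with $\P(E_t^c)\le C/n$.
\item[$(b)$] If $u=\frac1{192}\log n$, then
$\P(\bigcup_{0\le i<n^{1/3}}S_{i/n})\to1$ as $n\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
The idea is to read from the segment a position $q$ and its velocity $p$, and
to let $g$ oscillate in $q$ along a direction close to that of $p$.

(i) Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$. Let $a=\|\phi'\|\ge\pi$
and $c_1=1/(2a)$. Define $q,p:\L\to\R^n$ by
$$q_j(w)=n^{3/2}\!\int_0^1\phi(nr-j)w(r)\d r,\qquad
p_j(w)=-n^{3/2}\!\int_0^1\phi'(nr-j)w(r)\d r$$
for $0\le j<n$. Then $|q(w)|\le n\|w\|$ and $|p(w)|\le an\|w\|$. The
processes $q(t)=q(W^t)$ and $p(t)=p(W^t)$ are smooth, with
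$$\dot q(t)=np(t),\qquad p_j(t)=\sqrt n\int_0^1\phi(nr-j)\,\d_rW(t+r).$$
Both $p(t)$ and $\dot p(t)/(an)$ are standard Gaussian in $\R^n$. Put
$\delta=u/\sqrt n$ and
$$E_t=\Big\{\frac{\sqrt n}2\le|p(t)|\le2\sqrt n,\quad
\int_t^{t+h}|\dot p(s)|\d s\le\delta\Big\}.$$
The integral has mean at most $han^{3/2}=\delta/2$ and standard deviation at
most $han=\delta/(2\sqrt n)$. By Chebyshev's inequality,
$\P(E_t^c)\le C/n$.

(ii) Write $\mathcal B(z,r)$ for open balls of $\R^n$, and let $R=\sqrt n/8$,
so that $2\delta\le R/4$. Take $z_1,z_2,\dots$ uniform in
$\mathcal B(0,3\sqrt n)$ and $\theta_1,\theta_2,\dots$ uniform in $[0,2\pi]$,
all independent of each other and of $W$. Let
$U_i=\mathcal B(z_i,R)\setminus\bigcup_{l<i}\mathcal B(z_l,R)$, and define
$$\chi(q,p)=\min\{\delta,\operatorname{dist}(p,U_i^c)\}\,
\sin\Big(\frac{\<q,z_i\>}{\delta|z_i|}+\theta_i\Big),\qquad p\in U_i,$$
with $\chi=0$ if $p$ lies in no cell. Considering separately points in the
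same cell and points not in the same cell, we get
$$|\chi(q,p)-\chi(q',p')|\le|q-q'|+2|p-p'|.$$
Hence $g(w)=\chi(q(w),p(w))/((2a+1)n)$ is $1$-Lipschitz and bounded by
$\eps$, and $g(W^t)$ is Lipschitz in $t$.

(iii) Condition on a path of $W$ in $E_t$. Let $z_i$ be the first center in
$\mathcal B(p(t),R+2\delta)$. It is uniform in that ball, so it lies in
$\mathcal B(p(t),R-2\delta)$ with probability
$$\Big(\frac{1-16u/n}{1+16u/n}\Big)^n\ge\e^{-48u}.$$
In that case $\mathcal B(p(t),2\delta)\subset U_i$. For $s\in[t,t+h]$ we then
have $\operatorname{dist}(p(s),U_i^c)\ge\delta$ and
$\sqrt n/4\le\<p(s),z_i\>/|z_i|\le9\sqrt n/4$. Since $\dot q=np$, the
argument of the sine increases over $[t,t+h]$ by some
$\Delta\in[c_1/4,9c_1/4]\subset(0,1)$. The increment of $\chi$ is
$2\delta\sin(\Delta/2)\cos(\theta_i+\vartheta)$, where $\vartheta$ does not
depend on $\theta_i$. The cosine has modulus at least $1/2$ with probability
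$2/3$. This proves (a), with $c_2=\sin(c_1/8)/(2a+1)$.

(iv) We have $p(i/n)=(\zeta_i,\dots,\zeta_{i+n-1})$ for an i.i.d. standard
Gaussian sequence $(\zeta_j)$. For $i\ne l$, the variable
$|p(i/n)-p(l/n)|^2$ therefore has mean $2n$ and variance $O(n)$. So with
probability $1-O(n^{-1/3})$, all $E_{i/n}$ with $i<n^{1/3}$ occur and the
balls $\mathcal B(p(i/n),R+2\delta)$ are disjoint. The successful event in
(iii) depends only on the first center in such a ball and on its phase. Given
$W$, these events are then independent, and each has probability at least
$\frac12n^{-1/4}$. This proves (b).
\end{proof}

For a function $x$ on $[0,1]$, let $\TV(x)$ be its total variation, and let
$[x]_\omega=\sup_{s<t}|x(t)-x(s)|/\omega(t-s)$. The following facts on random
series are standard.

\begin{lem}\label{Lsign}
Let $x_l\in C([0,1])$ satisfy $\sum_l\|x_l\|_\infty<\infty$, and let
$x=\sum_l\pm x_l$ with independent symmetric signs.
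\begin{enumerate}
\item[$(a)$] If the $[x_l]_\omega$ are finite but unbounded, then
$[x]_\omega=\infty$ a.s.
\item[$(b)$] If the $\TV(x_l)$ are finite and $\sum_l\TV(x_l)^2=\infty$, then
$\TV(x)=\infty$ a.s.
\end{enumerate}
\end{lem}

\begin{proof}
Both conclusions are tail events, so it suffices to show that they have
positive probability. For (a), changing the $l$-th sign shows that
$\P([x]_\omega\ge[x_l]_\omega)\ge1/2$.

For (b), take a partition into intervals $I$, with increments $\Delta_I$, and
put
$$Y=\sum_I|\Delta_Ix|,\qquad s=\sum_I\Big(\sum_l|\Delta_Ix_l|^2\Big)^{1/2}.$$
Khintchine's and Minkowski's inequalities give $\E Y\ge s/\sqrt3$ and
$\E Y^2\le s^2$. By the Paley--Zygmund inequality,
$\P(\TV(x)\ge s/(2\sqrt3))\ge1/12$. Finally,
$s^2\ge\sum_l(\sum_I|\Delta_Ix_l|)^2$, which tends to infinity along the
dyadic partitions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
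(1) Let $c_3>0$ be a small absolute constant. If $hH\ge c_3$, then
$\psi(h,H)\le Ch\sqrt H$. Adding the constant drift $\sqrt{H/2}$ on $[0,4]$
costs entropy $H$. Under this drift, the mean of the $1$-Lipschitz functional
$\frac13\int_{-3}^0\eta$ changes by $h\sqrt{H/2}$ between times $3$ and
$3+h$.

If $hH<c_3$, then $\psi(h,H)\le Ch^{3/4}H^{1/4}$. Put
$$n=\big\lfloor\sqrt{c_1H/(51h)}\big\rfloor,\qquad u=hn^2/c_1.$$
When $c_3$ is small enough, $u\in[H/204,H/51]$, $1\le u\le n/64$ and
$\P(E_0)\ge1/2$. By Lemma \ref{Losc}(a) and Fubini's theorem, there is a
realization $g$ such that, after possibly replacing $g$ by $-g$,
$$\P\big(g(W^h)-g(W^0)\ge c_2\eps\big)\ge\tfrac18\e^{-48u}\ge\e^{-H}.$$
The normalized indicator $F$ of this event has entropy at most $H$, and
$$W_{1,\rho_2}(\mu_3^F,\mu_{3+h}^F)\ge c_2\eps/\sqrt3\ge ch^{3/4}H^{1/4}.$$

(2) We may assume $\omega(h)\ge h$. For $u=\frac1{192}\log n$ we have
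$\eps/\omega(h)\to\infty$ as $n\to\infty$. By Lemma \ref{Losc}(b) and
Fubini's theorem, there are deterministic $1$-Lipschitz functions $g_l$ with
$|g_l|\le1$, $[g_l(W^\cdot)]_\omega<\infty$ and
$$\P\big([g_l(W^\cdot)]_\omega\ge4^l\big)\ge1-2^{-l}.$$
By the Borel--Cantelli lemma, Lemma \ref{Lsign}(a) and Fubini's theorem,
$g=\sum_l\pm2^{-l}g_l$ has the required property for almost every choice of
signs.

(3) For $l\ge3$, take independent functions $g_l$ from Lemma \ref{Losc} with
$u=1$ and $n=4^l$. Thus $\eps_l=8^{-l}$ and $h_l=c_116^{-l}$. Among the times
$t=ih_l$, $0\le i<\lfloor1/h_l\rfloor$, let $\nu_l$ be the proportion for
which $S_t$ occurs.

By Markov's inequality and the Borel--Cantelli lemma, almost surely at least
half of the corresponding events $E_t$ occur for all large $l$. For such $l$
we have $\E(\nu_l|W)\ge2c_4$ with $c_4=\e^{-48}/8$, and hence
$\P(\nu_l\ge c_4|W)\ge c_4$. The $\nu_l$ are independent given $W$, so almost
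surely $\nu_l\ge c_4$ infinitely often. Fix a realization of $(g_l)$ for
which this holds for almost every path of $W$.

Let $r=c_2\eps_l/16$. On a maximal $r$-separated subset of $\L$, the pair
$(g_l,0)$ satisfies \eqref{wells} with $M=1/r$. Its extension $\tilde g_l$
satisfies
$$\Lip(\nabla\tilde g_l)\le5/r,\qquad\|\nabla\tilde g_l\|\le5,\qquad
|\tilde g_l-g_l|\le4r=c_2\eps_l/4.$$
For any choice of signs, $g=\sum_l\pm2^{-l}\tilde g_l$ is $C^{1,1/3}$, since
$$\|\nabla g(w)-\nabla g(w')\|\le C\sum_l2^{-l}\min\{1,8^l\|w-w'\|\}
\le C\|w-w'\|^{1/3}.$$
Let $x_l(t)=2^{-l}\tilde g_l(W^t)$. By Lemma \ref{L11} and the argument in
the proof of Theorem \ref{T3}, each $x_l$ has finite variation almost surely.
Moreover,
$$\TV(x_l)\ge2^{-l}\,\frac{c_2\eps_l}2\,\nu_l\lfloor1/h_l\rfloor\ge c\,\nu_l.$$
By Lemma \ref{Lsign}(b) and Fubini's theorem, the signs can be fixed so that
$g(W^\cdot)$ has infinite variation almost surely.

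Finally, let $\mathbf P$ be the law of $X$ on $[0,4]$, let $x$ be the
canonical process, and let $\nu\ll\mathbf P$ be a probability measure. The
process $x(t)-G(x_t)$ is a $\mathbf P$-Brownian motion, hence a
$\nu$-semimartingale. If $x$ were a $\nu$-semimartingale, $G(x_t)$ would be
one too. By Theorem \ref{T2}(2) its quadratic variation vanishes, so it would
have finite variation, a contradiction. Taking $\nu=\mathbf P$ shows that $X$
is not a semimartingale. The same argument shows that no such $\nu$ is
absolutely continuous with respect to Wiener measure, which proves
singularity.
\end{proof}

\section{An extension to multiplicative and degenerate noise}

We now replace {\bf(H2)} by the following weaker condition. It contains the
standing assumptions on $b$ and $\sigma$ in \cite{BWY}.

\begin{enumerate}
\item[{\bf(H3)}] $b$ is measurable. On bounded subsets of
$(\C,\|\cdot\|_\infty)$, $b$ is bounded and $\sigma$ is Lipschitz.
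\end{enumerate}

\begin{thm}\label{T5}
\begin{enumerate}
\item[$(1)$] Assume {\bf(H1)} and {\bf(H3)}. For every Lipschitz
$f:\H\to\R$, the process $f(X_t)$ is almost surely locally H\"older
continuous of every order below $3/5$. In particular, $G(X_t)$ has zero
quadratic variation and $X$ is a Dirichlet process.
\item[$(2)$] There are an equation with $d=3$, $G=0$, $\xi=0$, constant
degenerate $\sigma$ and bounded measurable $b$, and a Lipschitz $f:\H\to\R$,
such that almost surely $f(X_t)$ is not locally H\"older continuous of any
order above $3/5$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Fix $T$ and $\gamma\in(0,1/2)$. The process $N$ is locally H\"older of
every order below $1/2$. By Lemma \ref{Lpath}, so is $t\mapsto X_t\in\H$. The
same then holds for $X=N+G(X_\cdot)$ and, since $\xi\in H^1$, for
$\Sigma(t)=\sigma(X_t)$.

Stop the two integrands defining $N$ so that their sizes and the
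$\gamma$-H\"older constant of $\Sigma$ are bounded by a deterministic
constant. By choosing this constant large, we change $N$ on $[0,2T]$ only on
an event of arbitrarily small probability. For the modified $N$ we claim
that, uniformly over $1$-Lipschitz $g:\L\to\R$ and small $h$,
\begin{equation}\label{claim}
\P\big(|g(N^h)-g(N^0)|>Ch^{6\gamma/5}\big)\le Ch^2.
\end{equation}
Assertion (1) follows by applying this to $f\circ\Phi_s$ on dyadic intervals
$[s,s+h]$ and using the Borel--Cantelli lemma and chaining. Indeed, the
distance $\rho_2(X_{s+h},\Phi_s(N^h))$ in Lemma \ref{Lpath} is pathwise
$O(h^{1/2+\gamma})$.

To prove \eqref{claim}, let $n=\lceil h^{-3/5}\rceil$ and $t_i=iT/n$, so that
$h\le T/n$ for small $h$. Define a random affine map by
$$\Gamma(w)(r)=A_i+\Sigma_iw(r),\qquad r\in[t_i,t_{i+1}),\ 0\le i<n,$$
where $A_i$ and $\Sigma_i$ are obtained from $N(t_i)-\Sigma(t_i)W(t_i)$ and
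$\Sigma(t_i)$ by rounding all entries to multiples of $1/n$. The
Burkholder--Davis--Gundy inequality gives
$$\big(\E\|N^v-\Gamma(W^v)\|^p\big)^{1/p}\le C_pn^{-1/2-\gamma},
\qquad v\in\{0,h\},\ p\ge2.$$
Outside an event of probability $O(h^2)$, both errors are therefore at most
$n^{-2\gamma}$, and also $\max_i|A_i|\le n$. In that case $\Gamma$ belongs to
a deterministic family of at most $\e^{C_0n\log n}$ uniformly Lipschitz maps.

For each member $\Gamma'$ of this family, Lemma \ref{Lshift} (in dimension
$m$) and the argument for \eqref{tail} give
$$\P\big(|g(\Gamma'(W^h))-g(\Gamma'(W^0))|>C\psi(h,u)\big)\le2\e^{-u}.$$
Take $u=(C_0+1)n\log n$ and sum over the family. Since
$\psi(h,u)\le Ch^{3/5}\log^{1/2}(1/h)$ and $n^{-2\gamma}\le h^{6\gamma/5}$,
we obtain \eqref{claim}.

(2) We use the notation of Section 4, with
$\omega(h)=h^{3/5}/\log(\e/h)$. A noiseless coordinate will record which of
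many copies of $g$ oscillates.

Let $I_l=(2^{-l},2^{1-l})$, $l\ge1$. There is $r_l\in(0,1)$ such that, for
every $u\ge1$, one can find $\lceil\e^{49u}\rceil$ piecewise linear
$1$-Lipschitz functions $v_{l,i}$, vanishing outside $I_l$, at mutual $L^2$
distance at least $2r_l/u$. To see this, place signed tents on
$\lceil Cu\rceil$ equal subintervals of $I_l$. By the Gilbert--Varshamov
bound, there are enough sign sequences differing pairwise in at least a
quarter of their entries.

In Lemma \ref{Losc} take $n=n_l$ large and $u=n^{3/4}$. Then
$\eps=1/u=(h/c_1)^{3/5}$. Take $\lceil\e^{49u}\rceil$ independent copies
$g_{l,i}$ of $g$. By Lemma \ref{Losc}(a), $S_0$ occurs for at least one copy
with probability tending to one as $n\to\infty$. We can thus fix $n_l$ and the
realizations $g_{l,i}$ so that this probability, over $W$ alone, is at least
$1-2^{-l}$, and so that
$$r_lc_2\eps-2h\ge4^l\omega(h).$$
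Let $i_l$ be the first successful index, or $1$ if there is none. Put
$v=\sum_lv_{l,i_l}$. This is a $1$-Lipschitz function on $\R$, which vanishes
outside $(0,1)$ and is determined by $W|_{[0,2]}$.

With the parameters belonging to $n_l$, define
$$f_l(w,y)=r_l\sum_ig_{l,i}(w)
\Big(1-\frac u{r_l}\|y-v_{l,i}\|_{L^2(I_l)}\Big)^+,\qquad w,y\in\L.$$
At most one summand is non-zero, and $|g_{l,i}|\le1/u$. Hence $|f_l|\le1$ and
$$|f_l(w,y)-f_l(w',y')|\le\|w-w'\|+2\|y-y'\|.$$
Also $f_l(w,v^0)=r_lg_{l,i_l}(w)$ and $\|v^h-v^0\|\le h$. Therefore, almost
surely for all large $l$,
$$|f_l(W^h,v^h)-f_l(W^0,v^0)|\ge r_lc_2\eps-2h\ge4^l\omega(h).$$
Each $t\mapsto f_l(W^t,v^t)$ is Lipschitz. By Lemma \ref{Lsign}(a) and
Fubini's theorem, there are signs such that $\bar f=\sum_l\pm2^{-l}f_l$
satisfies $[\bar f(W^\cdot,v^\cdot)]_\omega=\infty$ almost surely.

Let $\tau=3$, $X_0=0$ and $X(t)=(W(t),t,v(t-2))$ for $t\ge0$. The segment
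$X_t$ determines $t$, and for $t\in[2,3]$ it also determines $W|_{[0,2]}$.
Hence $\dot v(t-2)$ is a bounded measurable function of $X_t$, and $X$ solves
an equation of the stated form. Finally, $(W^t,v^t)$ is the image of
$X_{3+t}$ under a fixed bounded linear map on $\H$. Composing this map with
$\bar f$ gives $f$.
\end{proof}

\paragraph{Remark 5.1.} The drift in Theorem \ref{T5}(2) is only measurable.
We do not know whether the exponent $3/4$ of Theorem \ref{T2} remains valid
for multiplicative noise when both $b$ and $\sigma$ are Lipschitz. By
Theorems \ref{T4} and \ref{T5}, the critical exponent for that class lies in
$[3/5,3/4]$.

\end{document}
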